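\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pw}{\mathcal{P}_{\mathrm{w}}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{Every nonreflexive Banach space is a complete, universal space for probability measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean embeddings compare probability measures through the norm of a Banach space. McCarty showed that a reflexive space never gives a complete metric for weak convergence on a noncompact domain, while the trace-class operators give one on every Polish space. Here we determine all Banach spaces with this universal property: they are exactly the nonreflexive ones. Indeed, any closed bounded convex set that is not weakly compact can replace the quantum state space. We also determine the spaces in which a complete embedding can be estimated uniformly from samples, and those in which its dual functions can approximate every bounded, uniformly continuous function. The trace class has the second property on every Polish metric space, but lacks the first on every noncompact one. In contrast, $c_0$ always gives a complete metric with a Lipschitz feature map and sampling error at most $n^{-1/2}$. Finally, every quantum probability metric remains complete when the trace norm is weakened to the maximum of a Hilbert--Schmidt term and a Kolmogorov--Smirnov term. This change preserves distances between points, needs no eigenvalues, and restores the rate $n^{-1/2}$.
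\end{abstract}

Which Banach spaces can represent the probability measures on a space $X$ without creating spurious limits? Let $X$ be Polish, and let $\Pw(X)$ be its Borel probability measures with the weak topology. A \emph{feature map} is a bounded continuous map $\phi$ from $X$ to a real Banach space $E$. It defines a barycenter map and a distance,
$$
T_\phi\mu=\int_X\phi\,d\mu,\qquad D_\phi(\mu,\nu)=\|T_\phi\mu-T_\phi\nu\|.
$$
Its \emph{dual functions} are the functions $\lambda\circ\phi$ with $\lambda\in E^*$. When $E$ is a Hilbert space, $D_\phi$ is a Maximum Mean Discrepancy (MMD). We call $\phi$ \emph{complete} if $D_\phi$ is a complete metric that induces the weak topology, or equivalently if $T_\phi$ is a homeomorphism onto a closed set. The point masses form a closed copy of $X$ in $\Pw(X)$, so a complete feature map is itself a closed embedding.

McCarty \cite{McCarty} proved that no feature map into a reflexive space is complete when $X$ is noncompact. He then supplied one target that always works. Let $\mathcal B_1$ be the self-adjoint trace-class operators on a separable, infinite-dimensional Hilbert space, and let $\St\subset\mathcal B_1$ be the states (positive operators of trace one). A \emph{quantum probability metric}, or QPM, comes from a closed embedding $x\mapsto\hat\rho_x=|x\rangle\langle x|$ into the pure states whose barycenter map $\mu\mapsto\hat\mu$ is injective. Its value is $\frac12\|\hat\mu-\hat\nu\|_1$. The main results of \cite{McCarty}, Theorems 3 and 4 there, say that each QPM is complete and that each Polish space carries one. They rest on compactness properties of $\St$ found by Holevo and Shirokov \cite{HS}; see also \cite{PS}.

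Our main result, Theorem \ref{universal}, closes the gap between this example and the reflexive obstruction. Theorems \ref{estimation} and \ref{dual} give the corresponding classifications for estimation and for approximation, and Theorem \ref{weaknorm} strengthens the completeness theorem for QPMs themselves.

\subsection*{Limitations of QPMs}
The universal construction in \cite{McCarty} passes through a homeomorphism, so it need not respect a given metric on $X$. Also, the approximation theorem there concerns the Fock (coherent state) embedding in finite dimensions only. Neither restriction can be removed using uniformly continuous maps into $\St$ (SI Appendix, \ref{limits-proof}):

\begin{theorem}\label{limits}
(a) No uniformly continuous feature map from the closed unit ball of $c_0$ into $\St$ is complete.

(b) Let $Y$ be a separable, infinite-dimensional Banach space, and let $\phi:Y\to\St$ be uniformly continuous. Some Lipschitz function $f:Y\to[0,1]$ has uniform distance at least $1/2$ from every dual function of $\phi$.
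\end{theorem}

Part (b) applies in particular to the Fock embedding of an infinite-dimensional Hilbert space. Its proof uses the coding construction of Khot and Naor \cite{KN}. Part (a) adapts the interlacing argument with which Kalton \cite{Kalton} excluded uniform embeddings of $c_0$ into reflexive spaces; here the inverse map is only assumed continuous.

\subsection*{Kolmogorov--Smirnov metrics}
A classical statistic avoids the first limitation. Let $\Delta\subset\ell^1$ be the probability vectors on $\mathbb N=\{1,2,\dots\}$, and put
$$
\|a\|_\KS=\sup_k\Big|\sum_{j\ge k}a_j\Big|\qquad(a\in\ell^1).
$$
This is the norm of $\sum_j a_js_j$ in $c_0$, where the \emph{summing basis} vector $s_j$ has $j$ ones followed by zeros. On $\Delta$ it gives the Kolmogorov--Smirnov (KS) distance. A map $p:X\to\Delta$ turns each data point into a random integer, and we can compare two measures by the KS distance between these integers. Write $\mu_n$ for the empirical measure of $n$ independent samples from $\mu$. With a suitable $p$ (SI Appendix, \ref{ks-proof}), we obtain:

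\begin{theorem}\label{ks}
Every complete separable metric space $(X,d)$ has a continuous map $p:X\to\Delta$ for which the feature map $t(x)=\sum_jp_j(x)s_j\in c_0$ is complete and $1$-Lipschitz. For all $\mu$ and $n$,
$$\Ex\,D_t(\mu_n,\mu)^2\le 1/n.$$
\end{theorem}

The order in $n$ is optimal: for any feature map, $\mu=\frac12(\delta_x+\delta_y)$ gives $\Ex D_\phi(\mu_n,\mu)^2=\|\phi(x)-\phi(y)\|^2/(4n)$. Sampling rates independent of the dimension are known for MMD and for other integral probability metrics \cite{HHL}. Theorem \ref{ks} combines such a rate with completeness, on every Polish space.

\subsection*{Universal spaces}
The summing basis leaves a trace in every set that fails to be weakly compact, by work of James \cite{James} and Rosenthal \cite{RosWide}. This lets us transfer Theorem \ref{ks} to any such set (SI Appendix, \ref{universal-proof}):

\begin{theorem}\label{universal}
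Let $X$ be a noncompact Polish space. A Banach space $E$ admits a complete feature map from $X$ if and only if $E$ is nonreflexive. More precisely, for a closed bounded convex set $K\subset E$, the following are equivalent:
\begin{enumerate}
\item[(i)] $K$ is not weakly compact.
\item[(ii)] Some complete feature map on $X$ takes its values in $K$.
\item[(iii)] Some bounded linear map $R:\mathcal B_1\to E$ maps $\St$ homeomorphically onto a closed subset of $K$.
\end{enumerate}
\end{theorem}

The necessity of nonreflexivity is Theorem 1 of \cite{McCarty}. For $X=\mathbb N$, the converse is implicit in work on fixed points of affine maps \cite{DJP,BF}. Banakh and Radul \cite{BR} identified $\Pw(X)$ up to homeomorphism, but those homeomorphisms need not be affine. By (iii), each nonreflexive space has a single linear map $R$ that carries every QPM embedding, on every Polish space, to a complete embedding in that space.

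\subsection*{Estimation from samples}
Universal spaces differ statistically. Call $\phi$ \emph{uniformly estimable} if there are Borel maps $\Theta_n:X^n\to E$ such that
\begin{equation}\label{risk}
\sup_{\mu}\ \Ex\,\|\Theta_n(X_1,\dots,X_n)-T_\phi\mu\|
\end{equation}
tends to zero, where the $X_i$ are independent with law $\mu$. Every feature map into a Hilbert space has this property. Call a bounded sequence $(v_j)$ in $E$ \emph{conditional} if it has no weakly convergent subsequence and
\begin{equation}\label{alt}
\lim_{n\to\infty}\ \sup_{j_1<\dots<j_n}\Big\|\frac1n\sum_{i=1}^n(-1)^iv_{j_i}\Big\|=0.
\end{equation}
The summing basis is an example. Such alternating means come from the theory of spreading models \cite{BS,Beauzamy}. They decide whether completeness and estimation are compatible (SI Appendix, \ref{estimation-proof}):

\begin{theorem}\label{estimation}
Let $(X,d)$ be complete, separable and noncompact. A complete, uniformly estimable feature map $X\to E$ exists if and only if $E$ contains a conditional sequence. In that case the map can be chosen uniformly continuous, with $\Theta_n=T_\phi\mu_n$.

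In particular, for every QPM on $X$, the error \eqref{risk} is bounded below by a positive constant independent of $n$ and $\Theta_n$.
\end{theorem}

The last statement concerns the worst case over $\mu$. For each fixed $\mu$, the empirical measures still converge in every QPM.

\subsection*{Dual functions on a Polish space}
The advantage of the trace norm lies in its dual functions. Let $BUC(X,d)$ denote the bounded, uniformly continuous functions. Theorem 5 of \cite{McCarty} approximates these on Euclidean space. For any feature map, the dual functions with $\|\lambda\|\le1$ are uniformly bounded and equicontinuous at each point. We show that QPMs face no other constraint (SI Appendix, \ref{dual-proof}):

\begin{theorem}\label{dual}
Let $(X,d)$ be complete and separable.

(a) Let $\mathcal F$ be a family of functions $X\to[-1,1]$ that is equicontinuous at each point, and let $\epsilon>0$. There is a QPM for which every $f\in\mathcal F$ has the exact form $f(x)=\langle x|\hat F|x\rangle$, with $\hat F$ self-adjoint and $\|\hat F\|\le1+\epsilon$. In particular, the dual functions of some QPM include all bounded H\"older functions, and so uniformly approximate every member of $BUC(X,d)$.

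(b) Suppose $X$ is noncompact. A complete feature map $X\to E$ whose dual functions uniformly approximate every member of $BUC(X,d)$ exists if and only if $E$ contains an isomorphic copy of $\ell^1$. No such map is uniformly estimable.
\end{theorem}

By Theorem \ref{limits}, the embedding in (a) cannot in general be uniformly continuous.

\subsection*{Replacing the trace norm}
For completeness alone, a QPM can keep its feature map and use a much weaker norm. Fix finite-rank orthogonal projections $0=\hat P_0\le\hat P_1\le\cdots$ converging strongly to the identity $\hat I$. The MMD of the embedding is the Hilbert--Schmidt distance $\|\hat\mu-\hat\nu\|_2$. Define
$$
D_*(\mu,\nu)=\max\Big\{\tfrac1{\sqrt2}\|\hat\mu-\hat\nu\|_2,\ \sup_k\big|\tr\big(\hat P_k(\hat\mu-\hat\nu)\big)\big|\Big\}.
$$
The second term is the KS distance between the outcome distributions of one fixed measurement. It is enough to detect escaping mass (SI Appendix, \ref{weaknorm-proof}):

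\begin{theorem}\label{weaknorm}
For every QPM, $D_*$ completely metrizes $\Pw(X)$. It satisfies $\mathrm{MMD}/\sqrt2\le D_*\le\mathrm{QPM}$, with equality throughout on pairs of point masses. For all $\mu$ and $n$,
$$\Ex\,D_*(\mu_n,\mu)^2\le 3/(2n).$$
\end{theorem}

This implies the completeness theorem of \cite{McCarty}, because a QPM-Cauchy sequence is $D_*$-Cauchy. On a noncompact space the improvement is strict: by Theorem \ref{estimation}, the two metrics cannot be uniformly equivalent.

For the Fock embedding of $\mathbb C^m$, let $\hat P_k$ project onto total photon number less than $k$. Then
$$
\tr(\hat P_k\hat\rho_z)=e^{-|z|^2}\sum_{j=0}^{k-1}\frac{|z|^{2j}}{j!},
$$
so $D_*$ combines the Gaussian MMD with a KS distance between two Poisson mixtures. Suppose the measures are supported on $N$ points of norm at most $r$. The Poisson mass at or above $k$ is at most $e^{r^2}2^{-k}$. Given the norms of the points, the KS term can therefore be found to accuracy $\epsilon$ in $O(N(1+r^2+\log(1/\epsilon)))$ operations. This replaces the $O(N^3)$ eigenvalue calculation.

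\subsection*{Future work}
We have not tested $D_*$ as a training objective, and Theorem \ref{dual}(b) shows that its sampling guarantee has a price in dual functions. It would be useful to quantify this tradeoff. We also do not know which metric spaces have a uniformly continuous QPM embedding whose dual functions are dense in $BUC(X,d)$. A related question for graphs and $L^1$ has recently been answered in terms of Property A \cite{GVZ}.

\clearpage
\section*{SI Appendix, Materials and Methods}
\subsection{Proofs}

We use the standard theorems of Prokhorov and Skorokhod \cite{Dudley} and of Eberlein--\v Smulian and Dvoretzky \cite{AK}. We also use Rosenthal's $\ell^1$ theorem \cite{AK}: a bounded sequence has a subsequence that is either weakly Cauchy or equivalent to the unit vector basis of $\ell^1$. By Scheff\'e's lemma, a map into $\Delta$ is norm-continuous whenever its coordinates are continuous.

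\subsubsection{Theorem \ref{limits}}\label{limits-proof}
\emph{A uniformly continuous map into $\St$ cannot be complete on the ball of $c_0$, and its dual functions cannot approximate all bounded Lipschitz functions on an infinite-dimensional Banach space.}

\medskip
Both parts pass to the real Hilbert space of self-adjoint Hilbert--Schmidt operators. For states $\hat\rho,\hat\sigma$,
\begin{equation}\label{sqrt}
\|\hat\rho^{1/2}-\hat\sigma^{1/2}\|_2^2\le\|\hat\rho-\hat\sigma\|_1\le2\|\hat\rho^{1/2}-\hat\sigma^{1/2}\|_2.
\end{equation}
The first inequality is due to Powers and St{\o}rmer \cite{PowSt}, and the second follows from Cauchy--Schwarz. Let $\omega$ be the modulus of continuity of $\phi$ in the trace norm.

\begin{proof}[Proof of (a)]
For $\mathbf n=(n_1<\dots<n_k)$, put
$$
x(\mathbf n)=\frac1k\sum_{i=1}^ks_{n_i},\qquad G(\mathbf n)=\phi(x(\mathbf n))^{1/2}.
$$
Each $G(\mathbf n)$ is a unit vector. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and form the iterated weak limit
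$$
h_k=\lim_{n_1\to\mathcal U}\cdots\lim_{n_k\to\mathcal U}G(\mathbf n),\qquad\|h_k\|_2\le1.
$$

Let $l\ge k$, and consider a second tuple $\mathbf n'=(n'_1<\dots<n'_l)$. Label $n_i$ by $i/k$ and $n'_j$ by $j/l$. Order all $k+l$ variables by their labels, breaking ties arbitrarily, and suppose their values increase in this order. At any coordinate $u$, the variables with value less than $u$ form an initial segment, consisting of $n_1,\dots,n_a$ and $n'_1,\dots,n'_b$. The $u$th coordinates of $x(\mathbf n)$ and $x(\mathbf n')$ are $1-a/k$ and $1-b/l$. If $a/k>b/l$, then $n'_{b+1}$ exists and comes after $n_a$, so $a/k\le(b+1)/l$. The other case is symmetric. Hence $\|x(\mathbf n)-x(\mathbf n')\|_\infty\le1/k$, and \eqref{sqrt} gives
$$
2-2\langle G(\mathbf n),G(\mathbf n')\rangle\le\omega(1/k).
$$
Take limits along $\mathcal U$, starting with the largest variable. Each variable occurs in only one factor, and the inner product is separately weakly continuous. Thus
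$$
2-2\langle h_k,h_l\rangle\le\omega(1/k)\qquad(l\ge k).
$$
It follows that $(h_k)$ is Cauchy in norm and, on taking $l=k$, that $\|h_k\|_2\to1$.

The iterated limit of $\|G(\mathbf n)-h_k\|_2^2$ is $1-\|h_k\|_2^2$. We can therefore choose $k$-tuples $\mathbf n^{(k)}$, with first entry at least $k$, such that $\|G(\mathbf n^{(k)})-h_k\|_2\to0$. By \eqref{sqrt}, $\phi(x(\mathbf n^{(k)}))$ converges in trace norm. But the first $k$ coordinates of $x(\mathbf n^{(k)})$ equal $1$, so these points do not converge in $c_0$. Hence $\phi$ is not a closed embedding, and so is not complete.
\end{proof}

\begin{proof}[Proof of (b)]
We follow the construction in Section 3 of \cite{KN}. Let $|x|$ be the Hamming weight on $\mathbb F_2^m$ and let $H$ be the binary entropy. For $\theta\le1/2$, a Hamming ball of radius $\theta m$ has at most $2^{H(\theta)m}$ points. Choose a maximal linear subspace $W$ whose nonzero elements have weight at least $m/8$. The balls of radius $m/8$ about $W$ cover the cube, and $H(1/8)<3/4$, so $|W|\ge2^{m/4}$. Put $Z=W^\perp$. For independent uniform $x,y$, the cosets $x+Z$ and $y+Z$ lie within distance $m/32$ with probability at most $2^{(H(1/32)-1/4)m}$. This tends to zero, since $H(1/32)<0.21$.

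By Dvoretzky's theorem, $Y$ contains subspaces $2$-isomorphic to Euclidean spaces of every dimension. Hence there are maps $\iota_m:\mathbb F_2^m\to Y$ with
$$
\sqrt{|x-y|/m}\le\|\iota_m(x)-\iota_m(y)\|\le2\sqrt{|x-y|/m}.
$$
Translate them so that their images are at mutual distances at least $1$. Let $\hat\sigma_x$ be the average of $\phi\circ\iota_m$ over $x+Z$, and put $G(x)=\hat\sigma_x^{1/2}$ and $\omega_m=\omega(2/\sqrt m)$. For each coordinate vector $e_i$, \eqref{sqrt} gives $\|G(x+e_i)-G(x)\|_2^2\le\omega_m$.

Since $G$ is constant on cosets of $Z$, its Walsh--Fourier coefficients $G_w$ vanish for $w\notin W$. Parseval's identity gives
\begin{align*}
\Ex\|G(x)-G(y)\|_2^2&=2\sum_{w\ne0}\|G_w\|_2^2\le\frac{16}m\sum_w|w|\,\|G_w\|_2^2\\
&=\frac4m\sum_{i=1}^m\Ex\|G(x+e_i)-G(x)\|_2^2\le4\omega_m.
\end{align*}
By Markov's inequality and \eqref{sqrt}, for every large $m$ there are cosets $x+Z$ and $y+Z$, more than $m/32$ apart, with $\|\hat\sigma_x-\hat\sigma_y\|_1\le2\sqrt{8\omega_m}$. Their images $A_m,B_m\subset Y$ are more than $1/6$ apart.

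The function $f=\min\{1,6\operatorname{dist}(\cdot,\bigcup_mA_m)\}$ is $0$ on each $A_m$ and $1$ on each $B_m$. The averages of any fixed dual function over $A_m$ and $B_m$ differ by $O(\sqrt{\omega_m})$, which tends to zero. Its uniform distance from $f$ is therefore at least $1/2$.
\end{proof}

\subsubsection{Theorem \ref{ks}}\label{ks-proof}
\emph{Every complete separable metric space has a complete, $1$-Lipschitz feature map into $c_0$ with mean squared sampling error at most $1/n$.}

\medskip
We need three lemmas, which also serve in the later proofs.

\begin{lemma}\label{criterion}
Let $\phi$ be a feature map. If $T_\phi$ is injective and every $D_\phi$-Cauchy sequence is tight, then $\phi$ is complete. In particular, $\phi$ is complete if $D_\phi\ge cD_\psi$ for some $c>0$ and some complete feature map $\psi$.
\end{lemma}

\begin{proof}
Skorokhod's representation and dominated convergence show that $T_\phi$ is continuous. A Cauchy sequence is tight, so it has a weakly convergent subsequence. This subsequence converges in $D_\phi$, and hence so does the whole sequence. If $D_\phi(\nu_j,\nu)\to0$, then $(\nu_j)$ is tight, and injectivity forces every weak subsequential limit to equal $\nu$. Thus $\nu_j\to\nu$ weakly.

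Under the last hypothesis, $T_\phi$ is injective, and every $D_\phi$-Cauchy sequence converges weakly and is therefore tight.
\end{proof}

Call continuous functions $g_k:X\to[0,1]$ \emph{exhausting} if they decrease pointwise to zero and every closed set on which they converge uniformly is compact.

\begin{lemma}\label{tight}
If $(g_k)$ is exhausting, then every sequence of probability measures that is Cauchy for
$$
\tau(\mu,\nu)=\sup_k\Big|\int g_k\,d(\mu-\nu)\Big|
$$
is tight.
\end{lemma}

\begin{proof}
Let $(\nu_j)$ be such a sequence. Given $\eta>0$, choose $J$ with $\tau(\nu_j,\nu_J)\le\eta$ for all $j\ge J$. Then
$$
\sup_j\int g_k\,d\nu_j\le\eta+\max_{j\le J}\int g_k\,d\nu_j.
$$
By dominated convergence, and since $\eta$ is arbitrary, the left side tends to zero as $k\to\infty$. Given $\epsilon>0$, choose $k_m$ for which it is at most $\epsilon4^{-m}$. The set
$$
C=\{x:g_{k_m}(x)\le2^{-m}\text{ for all }m\ge1\}
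$$
is closed, and $g_k\to0$ uniformly on it by monotonicity. So $C$ is compact. Markov's inequality gives $\nu_j(X\setminus C)\le\sum_m\epsilon2^{-m}=\epsilon$ for every $j$.
\end{proof}

\begin{lemma}\label{sampling}
For every continuous $p:X\to\Delta$, we have $\Ex\|T_p\mu_n-T_p\mu\|_\KS^2\le1/n$.
\end{lemma}

\begin{proof}
Given the samples $X_i$, draw integers $J_i$ independently with laws $p(X_i)$. Unconditionally, the $J_i$ are independent with law $q=T_p\mu$. Their empirical probability vector $q_n$ satisfies $\Ex[q_n\mid X_1,\dots,X_n]=T_p\mu_n$. The Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{Massart} states that $\Pr(\|q_n-q\|_\KS>s)\le2e^{-2ns^2}$ for $s>0$. Jensen's inequality now gives
$$
\Ex\|T_p\mu_n-q\|_\KS^2\le\Ex\|q_n-q\|_\KS^2\le\int_0^\infty2e^{-2nu}\,du=\frac1n,
$$
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ks}]
Choose a dense sequence $(a_i)$ in $X$, and put
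$$
g_0=1,\qquad g_k(x)=\min\{1,d(x,a_1),\dots,d(x,a_k)\}.
$$
These functions are $1$-Lipschitz. They are exhausting, because a closed set on which they tend uniformly to zero is complete and totally bounded.

Take a countable base of $X$ closed under finite intersections. Enumerate as $h_1,h_2,\dots$ the functions $\min\{1/m,d(\cdot,X\setminus U)\}$, where $U$ is in the base, $m\in\mathbb N$, and $d(x,\emptyset)=\infty$. They are $1$-Lipschitz with values in $[0,1]$. Multiplying by $m$ and letting $m\to\infty$ recovers the indicator of $U$. Hence the integrals $\int h_k\,d\mu$ determine $\mu$.

For $k\ge1$, define
\begin{equation}\label{channel}
p_{3k-2}=\tfrac12(g_{k-1}-g_k),\qquad p_{3k-1}=2^{-k-1}h_k,\qquad p_{3k}=2^{-k-1}(1-h_k).
\end{equation}
These functions are continuous and nonnegative, and they sum to one. The coordinates of $t$ are the tails $t_i=\sum_{j\ge i}p_j$, namely
\begin{equation}\label{tails}
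t_{3k-2}=\tfrac12g_{k-1}+2^{-k},\qquad t_{3k-1}=\tfrac12g_k+2^{-k},\qquad t_{3k}=t_{3k-1}-2^{-k-1}h_k.
\end{equation}
Each is $1$-Lipschitz, so $t$ is $1$-Lipschitz. The third formula shows that $T_t\mu$ determines every $\int h_k\,d\mu$, so $T_t$ is injective. The second shows that $\tau\le2D_t$. Lemmas \ref{criterion} and \ref{tight} give completeness. Since $D_t(\mu,\nu)=\|T_p\mu-T_p\nu\|_\KS$, Lemma \ref{sampling} gives the sampling bound.
\end{proof}

\subsubsection{Theorem \ref{universal}}\label{universal-proof}
\emph{A closed bounded convex set is a universal target exactly when it is not weakly compact.}

\medskip
For a bounded sequence $(v_j)$ in $E$, let $V:\ell^1\to E$ be the operator $Va=\sum_ja_jv_j$. We quote the following result \cite[Proposition 2]{RosWide}; see also \cite[Proposition 3.4]{BF}.

\begin{lemma}[Rosenthal]\label{wide}
A bounded sequence with no weakly convergent subsequence has a subsequence $(v_j)$ that dominates the summing basis. That is, for some $c>0$, we have $\|Va\|\ge c\|a\|_\KS$ for all $a\in\ell^1$.
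\end{lemma}

We also need the compactness criterion for states from \cite{HS}, whose short proof we include.

\begin{lemma}\label{states}
The functions $g_k(\hat\rho)=\tr((\hat I-\hat P_k)\hat\rho)$ are exhausting on $\St$.
\end{lemma}

\begin{proof}
They are continuous and decrease to zero. Writing $\hat\rho=\hat\rho^{1/2}\hat\rho^{1/2}$ and applying Cauchy--Schwarz gives
$$
\|\hat\rho-\hat P_k\hat\rho\hat P_k\|_1\le\|(\hat I-\hat P_k)\hat\rho\|_1+\|\hat P_k\hat\rho(\hat I-\hat P_k)\|_1\le2\sqrt{g_k(\hat\rho)}.
$$
The operators $\hat P_k\hat\rho\hat P_k$ lie in a bounded subset of a finite-dimensional space. So a closed set on which $g_k\to0$ uniformly is totally bounded, and hence compact.
\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}]
Assume (i). By the Eberlein--\v Smulian theorem and Lemma \ref{wide}, $K$ contains a sequence $(v_j)$ with $\|Va\|\ge c\|a\|_\KS$. Since $K$ is closed and convex, $V(\Delta)\subset K$. Take $p$ and $t$ from Theorem \ref{ks}, for any complete compatible metric on $X$. The feature map $\phi=V\circ p$ has values in $K$ and satisfies $D_\phi\ge cD_t$. It is complete by Lemma \ref{criterion}, which proves (ii).

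To prove (iii) from (i), use formula \eqref{channel} on $\St$. Take $g_k$ from Lemma \ref{states}, and take $h_k(\hat\rho)=\langle\psi_k|\hat\rho|\psi_k\rangle$ for a dense sequence of unit vectors $\psi_k$. The coordinates in \eqref{channel} are then the expectations of the operators
$$
\tfrac12(\hat P_k-\hat P_{k-1}),\qquad2^{-k-1}|\psi_k\rangle\langle\psi_k|,\qquad2^{-k-1}\big(\hat I-|\psi_k\rangle\langle\psi_k|\big).
$$
These operators are positive and sum to $\hat I$. Pairing with them defines a linear contraction $M:\mathcal B_1\to\ell^1$ with $M(\St)\subset\Delta$, and $M$ is injective because the $\psi_k$ are dense. So $R=VM$ is injective and maps $\St$ into $K$. By \eqref{tails},
$$
\sup_k|g_k(\hat\rho)-g_k(\hat\sigma)|\le(2/c)\,\|R\hat\rho-R\hat\sigma\|\qquad(\hat\rho,\hat\sigma\in\St).
$$
Suppose $R\hat\rho_j$ converges. By Lemma \ref{tight}, the point masses at $\hat\rho_j$ are tight, so the $\hat\rho_j$ lie in a compact subset of $\St$. Injectivity of $R$ allows only one cluster point, so $\hat\rho_j$ converges. Thus $R$ is a closed embedding on $\St$, which proves (iii).

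The set $\St$ is not weakly compact, since its diagonal pure states are isometrically the unit vector basis of $\ell^1$. By the first paragraph, $X$ has a complete feature map into $\St$. Composing it with $R$ shows that (iii) implies (ii).

Finally, let $\phi:X\to K$ be complete, and suppose $K$ is weakly compact. Choose $(x_j)$ with no convergent subsequence in $X$. After passing to a subsequence, $\phi(x_j)$ converges weakly to some $v$. The sets $F_k=\{x_j:j\ge k\}$ are closed and decrease to the empty set. Each set $\{\mu:\mu(F_k)=1\}$ is closed and convex. Its image under $T_\phi$ is norm-closed and convex, hence weakly closed, and so contains $v$. By injectivity, a single probability measure gives mass one to every $F_k$. This is impossible, so (ii) implies (i).

The statement about $E$ follows by taking $K$ to be a closed ball.
\end{proof}

The last argument shows a little more, which we use below: if $\phi$ is complete and $(x_j)$ has no convergent subsequence, then $(\phi(x_j))$ has no weakly convergent subsequence.

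\subsubsection{Theorem \ref{estimation}}\label{estimation-proof}
\emph{A complete, uniformly estimable feature map exists exactly when the target contains a conditional sequence.}

\medskip
The first lemma gives the upper bound and the second gives the lower bound.

\begin{lemma}\label{levels}
If a bounded sequence $(v_j)$ satisfies \eqref{alt}, then for each $\eta>0$ there is $C_\eta$ such that
$$
\|Va\|\le\eta\|a\|_1+2C_\eta\|a\|_\KS\qquad(a\in\ell^1).
$$
\end{lemma}

\begin{proof}
By \eqref{alt} and boundedness, there is $C_\eta$ such that every alternating sum of $\ell$ terms, taken in increasing order, has norm at most $\eta\ell+C_\eta$. By continuity we may assume that $a$ has finite support. Put $b_k=\sum_{j\ge k}a_j$, and for $s>0$ define two vectors $a^\pm(s)$ by
$$
a^\pm_k(s)=\mathbf 1\{\pm b_k>s\}-\mathbf 1\{\pm b_{k+1}>s\}.
$$
Each is the difference sequence of a sequence of zeros and ones, so its nonzero entries alternate between $1$ and $-1$. Hence $\|Va^\pm(s)\|\le\eta\|a^\pm(s)\|_1+C_\eta$. With $L=\|a\|_\KS=\max_k|b_k|$, we have
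$$
a=\int_0^L\big(a^+(s)-a^-(s)\big)\,ds,\qquad
\|a\|_1=\int_0^L\big(\|a^+(s)\|_1+\|a^-(s)\|_1\big)\,ds.
$$
Both identities hold coordinate by coordinate, because $a_k=b_k-b_{k+1}$. Integrating the bound on $\|Va^\pm(s)\|$ proves the lemma.
\end{proof}

\begin{lemma}\label{dichotomy}
Let $\phi$ be a feature map and $(x_j)$ a sequence in $X$. If no subsequence of $(\phi(x_j))$ satisfies \eqref{alt}, then \eqref{risk} is bounded below by a positive constant independent of $n$ and $\Theta_n$.
\end{lemma}

\begin{proof}
We combine a standard spreading-model argument \cite{BS,Beauzamy} with a hypercube lower bound of Assouad type. Put $v_j=\phi(x_j)$, and rescale so that $\|v_j\|\le1$. By the Brunel--Sucheston theorem \cite{BS}, we may pass to a subsequence for which
$$
N(a_1,\dots,a_m)=\lim_{\substack{j_1\to\infty\\ j_1<\dots<j_m}}\Big\|\sum_{i=1}^ma_iv_{j_i}\Big\|
$$
exists for every finite list of scalars. Then $N$ is a seminorm, bounded by the $\ell^1$ norm and unchanged when zeros are inserted. Let $A_m$ be its value on the alternating list $(1,-1,1,\dots)$ of length $m$. These numbers are subadditive, so $A_m/m$ converges to $c=\inf_mA_m/m$.

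Suppose $c=0$. Given $\eta>0$, choose $m$ with $A_m<\eta m$. Then choose $J$ so that every alternating sum of length $m$ with indices above $J$ has norm at most $\eta m$. Any alternating sum of $n$ terms splits into at most $J$ initial terms, such blocks of length $m$, and fewer than $m$ remaining terms. Its norm is at most $\eta n+J+m$. This gives \eqref{alt}, contrary to the hypothesis. So $c>0$.

For $\sigma\in\{-1,0,1\}^m$, let $w(\sigma)=(\sigma_1,-\sigma_1,\dots,\sigma_m,-\sigma_m)$. Replacing one $\sigma_i$ by zero does not increase $N(w(\sigma))$. To see this, insert zeros so that the $i$th pair has $L+1$ consecutive positions available, and average over its $L$ placements in adjacent positions. Each placement has the same seminorm. The averaged pair telescopes to a vector of $\ell^1$ norm at most $2/L$, and we let $L\to\infty$. Now set to zero all entries of $\sigma$ with the less frequent sign, choosing either sign in a tie. What remains of $w(\sigma)$ is an alternating list of length at least $\|\sigma\|_1$. Hence $N(w(\sigma))\ge c\|\sigma\|_1$.

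Fix $n$ and put $m=2n$. There are finitely many $\sigma$, so we can choose points $y_{i,0},y_{i,1}$ far enough along the sequence that
$$
\Big\|\sum_{i=1}^m\sigma_i\big(\phi(y_{i,0})-\phi(y_{i,1})\big)\Big\|\ge\frac c2\|\sigma\|_1
\qquad\text{for all }\sigma\in\{-1,0,1\}^m.
$$
For $b\in\{0,1\}^m$, put $\nu_b=\frac1m\sum_i\delta_{y_{i,b_i}}$. Choose $b$ uniformly at random. Generate $n$ samples from $\nu_b$ by drawing independent uniform indices $i$ and returning $y_{i,b_i}$. Let $b'$ be obtained by flipping every bit whose index was not drawn. At least $m/2$ bits are flipped, so $D_\phi(\nu_b,\nu_{b'})\ge c/4$.

Given the indices, $b'$ is also uniform, and it produces the same sample as $b$. The triangle inequality therefore gives
$$
2\,\Ex\|\Theta_n-T_\phi\nu_b\|=\Ex\|\Theta_n-T_\phi\nu_b\|+\Ex\|\Theta_n-T_\phi\nu_{b'}\|\ge c/4.
$$
So \eqref{risk} is at least $c/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{estimation}]
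Suppose $E$ contains a conditional sequence. Its subsequences are also conditional, so by Lemma \ref{wide} we may assume that it dominates the summing basis. With $p,t$ from Theorem \ref{ks}, the map $\phi=V\circ p$ is complete by Lemma \ref{criterion}. Lemma \ref{levels} gives $D_\phi\le2\eta+2C_\eta D_t$. Therefore
$$
\|\phi(x)-\phi(y)\|\le2\eta+2C_\eta d(x,y),\qquad
\Ex D_\phi(\mu_n,\mu)\le2\eta+2C_\eta n^{-1/2}.
$$
Since $\eta$ is arbitrary, $\phi$ is uniformly continuous and uniformly estimable by $T_\phi\mu_n$.

Now suppose $E$ contains no conditional sequence, and let $\phi:X\to E$ be complete. Choose $(x_j)$ with no convergent subsequence. Then $(\phi(x_j))$ has no weakly convergent subsequence, so none of its subsequences can satisfy \eqref{alt}. Lemma \ref{dichotomy} bounds \eqref{risk} away from zero.

It remains to check that $\mathcal B_1$ contains no conditional sequence. By \eqref{alt}, such a sequence would have no subsequence equivalent to the basis of $\ell^1$, so it would have a weakly Cauchy subsequence. But the predual of a von Neumann algebra is weakly sequentially complete \cite[Section III.5]{Takesaki}. This applies to the trace class, and hence to its closed real subspace $\mathcal B_1$. The subsequence would converge weakly, a contradiction.
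\end{proof}

\subsubsection{Theorem \ref{dual}}\label{dual-proof}
\emph{A QPM can represent any bounded equicontinuous family exactly. On a noncompact space, approximating $BUC(X,d)$ requires a copy of $\ell^1$.}

\medskip
We first work in $\Delta$. The construction uses successive partitions of unity, as in proofs of the Bartle--Graves selection theorem \cite{BG}.

\begin{lemma}\label{partition}
For $\mathcal F$ and $\epsilon$ as in Theorem \ref{dual}(a), there is a complete feature map $q:X\to\Delta$ such that every $f\in\mathcal F$ equals $\sum_j\lambda_jq_j$ for some $\lambda$ with $\|\lambda\|_\infty\le1+\epsilon$.
\end{lemma}

\begin{proof}
Add to $\mathcal F$ the coordinates $t_i$ of the map in Theorem \ref{ks}. This preserves the hypotheses. By equicontinuity, $\varrho(x,y)=\sup_{f\in\mathcal F}|f(x)-f(y)|$ is a continuous pseudometric. Let $(a_i)$ be dense in $X$. For $k\ge0$, put $r_k=\epsilon2^{-k-2}$ and
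$$
u_{k,i}(x)=\frac{2^{-i}(r_k-\varrho(x,a_i))_+}{\sum_l2^{-l}(r_k-\varrho(x,a_l))_+}.
$$
The denominator is continuous and positive, and $\sum_iu_{k,i}=1$. Let the coordinates of $q$ be an enumeration of the functions
$$
\frac{u_{0,i}}{1+\epsilon}\quad(i\ge1),\qquad
\frac{2r_{k-1}\,u_{k,i}\,u_{k-1,j}}{1+\epsilon}\quad(i,j,k\ge1).
$$
They sum to one, because $\sum_{k\ge1}2r_{k-1}=\epsilon$.

For $f\in\mathcal F$, the function $f_k=\sum_if(a_i)u_{k,i}$ is uniformly within $r_k$ of $f$. Thus $f=f_0+\sum_{k\ge1}(f_k-f_{k-1})$, which reads
$$
f=\sum_if(a_i)u_{0,i}+\sum_{k\ge1}\sum_{i,j}\big(f(a_i)-f(a_j)\big)u_{k,i}u_{k-1,j}.
$$
Omit the products that vanish identically. For each remaining product, $|f(a_i)-f(a_j)|\le r_k+r_{k-1}\le2r_{k-1}$. So this is an absolutely convergent expansion in the coordinates of $q$, with coefficients bounded by $1+\epsilon$. Applying it to each $t_i$ gives $D_t\le(1+\epsilon)D_q$. Hence $q$ is complete by Lemma \ref{criterion}.
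\end{proof}

\begin{proof}[Proof of Theorem \ref{dual}]
(a) Take $q$ from Lemma \ref{partition} and an orthonormal basis $|j\rangle$. Put $|x\rangle=\sum_j\sqrt{q_j(x)}\,|j\rangle$. This unit vector is continuous in $x$, since $\||x\rangle-|y\rangle\|^2\le\|q(x)-q(y)\|_1$. The diagonal of $\hat\mu$ is $T_q\mu$, so $\|\hat\mu-\hat\nu\|_1\ge D_q(\mu,\nu)$. By Lemma \ref{criterion}, $x\mapsto|x\rangle\langle x|$ is complete. It is thus a closed embedding with injective barycenter map, and it defines a QPM. The diagonal operator $\hat F=\sum_j\lambda_j|j\rangle\langle j|$ represents $f$.

For the last assertion, let $\mathcal F$ consist of all $f:X\to[-1,1]$ with
$$
|f(x)-f(y)|\le\frac1{\log(e+1/d(x,y))}\qquad(x\ne y).
$$
Every bounded H\"older function is a multiple of a member of $\mathcal F$. Every $f\in BUC(X,d)$ is the uniform limit, as $L\to\infty$, of the bounded Lipschitz functions $\inf_y\{f(y)+Ld(\cdot,y)\}$.

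(b) Suppose $V:\ell^1\to E$ is an isomorphic embedding, and take $q$ for the family just described. Then $V\circ q$ is complete, and by Hahn--Banach it has the same dual functions as $q$.

Conversely, suppose the dual functions of $\phi$ approximate $BUC(X,d)$. Since $X$ is complete and noncompact, it contains a sequence $(x_j)$ whose mutual distances are bounded away from zero. Along any subsequence, the alternating values $\pm1$ extend to a bounded Lipschitz function on $X$. A dual function within $1/2$ of this extension shows that the corresponding subsequence of $(\phi(x_j))$ is not weakly Cauchy. By Rosenthal's $\ell^1$ theorem, some subsequence is equivalent to the basis of $\ell^1$. So $E$ contains $\ell^1$. No further subsequence satisfies \eqref{alt}, and Lemma \ref{dichotomy} shows that $\phi$ is not uniformly estimable.
\end{proof}

\subsubsection{Theorem \ref{weaknorm}}\label{weaknorm-proof}
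\emph{For every QPM, the smaller metric $D_*$ is complete and has mean squared sampling error at most $3/(2n)$.}

\begin{proof}
Put $g_k(x)=\tr((\hat I-\hat P_k)\hat\rho_x)$. Since $x\mapsto\hat\rho_x$ is a closed embedding, Lemma \ref{states} shows that $(g_k)$ is exhausting on $X$. The distance $D_*$ belongs to the feature map
$$
x\longmapsto\big(\hat\rho_x/\sqrt2,\ (g_k(x))_k\big)
$$
into the direct sum of the Hilbert--Schmidt space and $c_0$, with the maximum norm. The first component makes the barycenter map injective. The second makes every Cauchy sequence tight, by Lemma \ref{tight}. Lemma \ref{criterion} gives completeness.

Let $\hat A=\hat\mu-\hat\nu$ and $s=\frac12\|\hat A\|_1$. As $\hat A$ has trace zero, its positive and negative parts each have trace $s$. Hence $\|\hat A\|_2^2\le2s^2$ and $|\tr(\hat P_k\hat A)|\le s$, so $D_*\le s$. For two distinct point masses, the nonzero eigenvalues of $\hat A$ are $\pm s$. Then $\|\hat A\|_2/\sqrt2=s$, and equality holds throughout.

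Finally, independence gives $\Ex\|\hat\mu_n-\hat\mu\|_2^2=(1-\|\hat\mu\|_2^2)/n\le1/n$. The second term of $D_*(\mu_n,\mu)$ equals $\|T_p\mu_n-T_p\mu\|_\KS$ for the map $p_j=g_{j-1}-g_j$, and its mean square is at most $1/n$ by Lemma \ref{sampling}. Bounding the square of the maximum by the sum of the squares gives $\Ex D_*(\mu_n,\mu)^2\le1/(2n)+1/n$.
\end{proof}

\end{document}
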